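# A phase transition for cross-validated RKHS inference in functional linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine what generalized cross-validation (GCV) selects when the slope of a functional linear model is estimated from a time series, and how this choice affects self-normalized tests of relevant hypotheses. For Gaussian data we expand the criterion uniformly, down to interpolation. The limit is an explicit function of two spectral densities, and its sign separates two phases. For first-order autoregressive predictors and errors, the transition occurs exactly when the product of the two coefficients equals $(2D-1)/(6D+1)$, where $k^{2D}$ is the growth rate of the penalty eigenvalues. Below this value GCV attains the oracle rate. At this value it selects a random multiple of $n^{2/3}$ degrees of freedom, whose limit law we identify. Above it, the selected number is of order $n$. In the last two cases the estimated $L^2$-norm diverges, and the $p$-value ceases to depend on the hypothesis being tested. We also give a selector that is asymptotically optimal in every phase.

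## 1 Introduction

Penalized least squares in a reproducing kernel Hilbert space (RKHS) is a standard way to fit the model
$$Y_i=\int_0^1X_i(s)\beta_0(s)\,ds+\varepsilon_i,\qquad i\in\mathbb Z\tag{1.1}$$
(Yuan and Cai, 2010; Shang and Cheng, 2015). Dette and Tang (2022), abbreviated DT below, used it for stationary time series to test
$$H_0:\ d_0:=\|\beta_0\|_{L^2}^2\le\Delta\qquad\text{versus}\qquad H_1:\ d_0>\Delta .\tag{1.2}$$
Like Dette et al. (2020) and Kutta et al. (2021), they normalize their statistic by estimates from initial segments of the sample. As a result, no long-run covariance has to be estimated.

The regularization parameter is deterministic in the theory of DT. In practice they select it by a sum of GCV scores (Craven and Wahba, 1979), a criterion whose optimality theory concerns independent errors (Li, 1986). The purpose of this paper is to find out how much serial dependence this choice tolerates.

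As an illustration, penalize the second derivative, let $X_i=\psi X_{i-1}+W_i$ with independent Brownian motions $W_i$, and let the errors be a Gaussian autoregression with coefficient $\theta$. Our results give the following trichotomy.

| | selected degrees of freedom | estimator of $d_0$ |
|---|---|---|
| $\psi\theta<5/19$ | $o_p(n^{1/7})$, with loss of optimal order | consistent |
| $\psi\theta=5/19$ | a random multiple of $n^{2/3}$ | diverges |
| $\psi\theta>5/19$ | of order $n$ | diverges |

Thus $\psi=\theta=0.52$ already breaks the procedure. Section 2 establishes these phases for general spectral densities. Section 3 gives a selector without a transition and examines when the test statistic is pivotal. Proofs and auxiliary lemmas are in Sections A and B.

Correlated errors are known to mislead cross-validation when the covariate is time itself (Altman, 1990; Hart, 1991). For kernel regression on a mixing finite-dimensional covariate, however, it remains optimal (Härdle and Vieu, 1992). Two other lines of work are closest to ours.

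For independent errors, Birgé and Massart (2007) and Arlot and Bach (2009) showed that the selected dimension jumps when a penalty falls below a minimal level. Our constant $\kappa_*$ is what their principle suggests if the noise level is replaced by a long-run variance. That replacement is valid only for dimensions $o(n)$, and it can predict the wrong phase (Remark 2.3).

For high-dimensional ridge regression with correlated samples, Atanasov et al. (2024) and Luo et al. (2024) showed that GCV misestimates the risk, and they derived corrections. Such a bias does not by itself decide whether the selected estimator is consistent. To our knowledge, the global criterion for consistency, the exact autoregressive threshold and the critical limit law are new.

## 2 Cross-validation in scalar-on-function linear regression

We write $[g]=(2\pi)^{-1}\int_{-\pi}^\pi g$ and normalize spectral densities so that $[g]$ is the variance. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\mathbb B$ is a standard Brownian motion.

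### 2.1 The estimator and the criterion

Let $\mathcal H$ be the Sobolev space of order $m\ge1$ on $[0,1]$, and let $C_X$ be the covariance kernel of $X_0$. Put
$$J(\beta_1,\beta_2)=\int\beta_1^{(m)}\beta_2^{(m)},\qquad V(\beta_1,\beta_2)=\iint C_X(s,s')\beta_1(s)\beta_2(s')\,ds\,ds'.$$
Fix $0<\nu_1<\dots<\nu_Q=1$, set $n_q=\lfloor n\nu_q\rfloor$, and define
$$\hat\beta_{\lambda,q}=\arg\min_{\beta\in\mathcal H}\Big\{\frac1{n_q}\sum_{i\le n_q}\big(Y_i-\langle X_i,\beta\rangle_{L^2}\big)^2+\lambda J(\beta,\beta)\Big\}.$$
We use the exact minimizer, without truncating a basis. Let $H_q$ be its hat matrix and $Y_{(q)}=(Y_1,\dots,Y_{n_q})^\top$; the index is dropped when $q=Q$. The criterion of DT is
$$\mathrm{GCV}(\lambda)=\sum_{q=1}^Q\frac{n_q^{-1}\|(I-H_q)Y_{(q)}\|^2}{(1-n_q^{-1}\operatorname{tr}H_q)^2},$$
and $Q=1$ gives ordinary GCV. Let $\hat\lambda$ be any minimizer over $[0,\infty]$, the endpoints being defined by continuity.

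Put $\hat{\mathbb T}_n=\|\hat\beta_\lambda\|_{L^2}^2$. For $Q\ge2$, the test of DT compares $(\hat{\mathbb T}_n-\Delta)/\hat{\mathbb V}_n$ with the quantiles of $\mathbb W$, where
$$\hat{\mathbb V}_n^2=\frac1Q\sum_q\nu_q^4\big(\|\hat\beta_{\lambda,q}\|_{L^2}^2-\hat{\mathbb T}_n\big)^2,\qquad \mathbb W=\frac{\mathbb B(1)}{\{Q^{-1}\sum_q(\nu_q\mathbb B(\nu_q)-\nu_q^2\mathbb B(1))^2\}^{1/2}}.$$
In this section these statistics are evaluated at $\hat\lambda$.

**Assumption 1.** The kernel $C_X$ is continuous and its operator is injective. There is a complete system $\{\varphi_k\}$ in $\mathcal H$ with $V(\varphi_k,\varphi_l)=\delta_{kl}$ and $J(\varphi_k,\varphi_l)=\rho_k\delta_{kl}$, where $\rho_k$ is nondecreasing and $\rho_k\sim(c_0k)^{2D}$ for some $c_0>0$, $D>1$. Moreover, $\beta_0\in\mathcal H$ and $J(\beta_0,\beta_0)>0$.

**Assumption 2.** Put $\xi_{ik}=\langle X_i,\varphi_k\rangle_{L^2}$. The sequences $\{\xi_{ik}\}_{i\in\mathbb Z}$, $k\ge1$, and $\{\varepsilon_i\}_{i\in\mathbb Z}$ are mutually independent, centred, stationary and Gaussian. Their spectral densities $f_k$ and $\sigma^2h$, where $[h]=1$, are positive and continuous. The $f_k$ converge uniformly to a positive function $f$.

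Throughout, $\gamma=1/(2D)$. The next condition is needed only in the critical case.

**Assumption 3.** We have $f_k=f$ for all $k$, the functions $f$ and $h$ are Lipschitz, and $\rho_k^{\gamma}=c_0k+O(1)$.

**Remark 2.1.** If the predictor is Gaussian with $\operatorname{cov}\{X_i(s),X_j(s')\}=r_{i-j}C_X(s,s')$, its score sequences are independent and identically distributed, whatever $C_X$ is. For the Brownian kernel, $V(\beta,\beta)=\int_0^1(\int_s^1\beta)^2ds$. The $\rho_k$ are then eigenvalues of a differential operator of order $2m+2$. Min–max comparison with the periodic problem gives $D=m+1$ and $\rho_k^\gamma=\pi k+O(1)$.

### 2.2 A uniform expansion

Put $\tau_k=(1+\lambda\rho_k)^{-1}$, $b_k=V(\beta_0,\varphi_k)$ and $c_D=\int_0^\infty(1+y^{2D})^{-1}dy$. Define
$$K=\frac{c_D}{c_0}\lambda^{-\gamma},\quad t=\frac Kn,\quad \mathcal B(\lambda)=\sum_kb_k^2(1-\tau_k)^2,\quad\mathcal R_n(\lambda)=\mathcal B(\lambda)+\min(t,1).$$
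Comparison with an integral gives $\sum_k\tau_k\sim K$ as $K\to\infty$, and $\sum_k\tau_k=K+O(1)$ under Assumption 3. Thus $K$ is the nominal number of degrees of freedom. We write $\hat K$ for its value at $\hat\lambda$.

For $t>0$ let $x=x(t)$ solve
$$t=x\Big[\frac f{1+xf}\Big]^{1-\gamma},\tag{2.1}$$
and set
$$w=\frac{xf}{1+xf},\qquad u=[w],\qquad v=[w(1-w)],\qquad\eta=\frac u{u+(2D-1)v}.$$
In (2.1) we have $d\log t/d\log x=\gamma/\eta\in[\gamma,1]$. Hence $x(t)$ is unique and extends smoothly to $[0,\infty)$, and $u\asymp\min(t,1)$. Finally, let
$$G(t)=\frac{[h(1-w)(1-\eta w)]}{(1-u)^2},\qquad\Psi(t)=\sum_{q=1}^Q\{G(t/\nu_q)-1\}.$$
Expansion at the two endpoints gives
$$G(t)=1+(1+\gamma)(\kappa_*-\kappa)t+O(t^2),\qquad\kappa=[fh],\quad\kappa_*=\frac{4D}{2D+1},\tag{2.2}$$
$$G(\infty)=(2D-1)\frac{[h/f]}{[1/f]}+\frac{[h/f^2]}{[1/f]^2}.\tag{2.3}$$
Here $\kappa\sigma^2$ is the limit, as $k\to\infty$, of the long-run variance of $\{\varepsilon_i\xi_{ik}\}_i$. The following theorem is proved in Section A.1.

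**Theorem 2.1 (Uniform expansion).** *Let Assumptions 1 and 2 hold, and put $\hat\sigma_q^2=n_q^{-1}\sum_{i\le n_q}\varepsilon_i^2$. Then $\mathrm P(\hat K>1)\to1$ and*
$$\sup_{K\ge1}\frac{\big|\mathrm{GCV}(\lambda)-\sum_q\hat\sigma_q^2-Q\mathcal B(\lambda)-\sigma^2\Psi(t)\big|}{\mathcal R_n(\lambda)}=o_p(1).$$

### 2.3 The three phases

Define the loss $\mathcal L_n(\lambda)=n^{-1}\sum_{i\le n}\langle X_i,\hat\beta_\lambda-\beta_0\rangle_{L^2}^2$. The next two theorems are proved in Sections A.2 and A.3.

**Theorem 2.2 (Phase transition).** *Let Assumptions 1 and 2 hold.*

*(i) If $\kappa<\kappa_*$ and $\Psi>0$ on $(0,\infty]$, then*
$$\mathcal R_n(\hat\lambda)=O_p(\inf\mathcal R_n),\qquad\mathcal L_n(\hat\lambda)=O_p(\inf\mathcal L_n),\qquad\hat{\mathbb T}_n=d_0+o_p(1).$$

*(ii) If $\Psi(t)<0$ for some $t$, in particular if $\kappa>\kappa_*$, then for some $c>0$*
$$\mathrm P\{\hat K\ge cn,\ \mathcal L_n(\hat\lambda)\ge c\}\to1,\qquad n/\hat{\mathbb T}_n=O_p(1).$$

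For the critical case, put $\chi(y)=\{1+(c_Dy)^{2D}\}^{-1}$ and
$$\mathbb X(z)=\int_0^\infty\{2\chi(y/z)-\chi^2(y/z)\}\,d\mathbb B(y),\qquad z>0.$$

**Theorem 2.3 (Critical limit law).** *Let Assumptions 1–3 hold, with $\kappa=\kappa_*$ and $\inf_{t>0}\Psi(t)/\min(t,1)^2>0$. Then*
$$\frac{\hat K}{n^{2/3}}\overset d\longrightarrow\Big(\frac{A_2}{A_1}\Big)^{2/3}\arg\min_{z>0}\{z^2-\mathbb X(z)\},$$
*where $A_1=\lim_{t\downarrow0}\Psi(t)/t^2$ and $A_2=\kappa_*\{2\sum_{q,q'}\max(\nu_q,\nu_{q'})^{-2}\}^{1/2}$. The minimizer exists and is unique almost surely. Moreover, $n^{1/3}/\hat{\mathbb T}_n=O_p(1)$.*

**Remark 2.2.** Let $\hat p(\Delta)$ be the $p$-value of the test for (1.2). If $\hat{\mathbb T}_n\to\infty$, then $(\hat{\mathbb T}_n-\Delta)/(\hat{\mathbb T}_n-\Delta')\to1$. Since $\mathbb W$ has a continuous distribution, it follows that
$$\hat p(\Delta)-\hat p(\Delta')=o_p(1)\qquad\text{for all }\Delta,\Delta'.$$
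Under Theorems 2.2(ii) and 2.3, a true and a false null hypothesis therefore receive asymptotically the same $p$-value.

For autoregressions the sign of $\Psi$ can be determined completely, as shown in Section A.4.

**Theorem 2.4.** *Let $f$ and $h$ be the spectral densities of first-order autoregressions with coefficients $\psi,\theta\in(-1,1)$, and put $\varrho_*=(2D-1)/(6D+1)$. The conditions on $\kappa$ and $\Psi$ in Theorems 2.2(i), 2.3 and 2.2(ii) hold when $\psi\theta<\varrho_*$, $\psi\theta=\varrho_*$ and $\psi\theta>\varrho_*$, respectively. In particular, under Assumptions 1–3, $\hat{\mathbb T}_n$ is consistent if and only if $\psi\theta<\varrho_*$.*

*For general densities, the conditions of Theorem 2.2(i) hold whenever $f$ and $h$ are oppositely ordered, in particular when one of them is constant.*

**Remark 2.3.** The long-run variance alone does not determine the phase. Take $D=3$ and an autoregressive $f$ with $\psi=\sqrt3/2$, so that $[1/f]=7$ and $f(\pi/6)=1$. Let $h$ concentrate near $\pm\pi/6$, as for errors with a strong cycle of period twelve. Then $\kappa\to1$, the value for independent data, whereas $G(\infty)\to36/49<1$ by (2.3). For sufficiently concentrated $h$, Theorem 2.2(ii) applies although $\kappa<\kappa_*$.

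**Remark 2.4.** The moving averages simulated by DT have independent random coefficients of mean zero. They are serially uncorrelated, so they do not probe the effect described here. Our proofs use Gaussianity and the independence of the score sequences. For general densities, they leave open the degenerate cases in which $\Psi\ge0$ has a zero in $(0,\infty]$, or a zero of order greater than two at the origin.

## 3 Selection and inference under serial dependence

### 3.1 A selector without a transition

We follow the idea of Birgé and Massart (2007) and Arlot and Bach (2009) of calibrating a penalty on large models. Here the model used for calibration must be large but of dimension $o(n)$. Define $\tilde\lambda$ by $\operatorname{tr}H=\sqrt n$, and put
$$\hat s^2=\frac{Y^\top(H-H^2)Y}{\operatorname{tr}(H-H^2)}\bigg|_{\lambda=\tilde\lambda},\qquad\check\lambda=\arg\min_{\lambda\ge\tilde\lambda}\big\{\|(I-H)Y\|^2+2\hat s^2\operatorname{tr}H\big\}.$$
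This rule does not use the time order of the observations. The next result is proved in Section A.5.

**Theorem 3.1.** *Under Assumptions 1 and 2, for all $f$ and $h$,*
$$\hat s^2=\kappa\sigma^2+o_p(1),\qquad\frac{\mathcal L_n(\check\lambda)}{\inf\mathcal L_n}=1+o_p(1),\qquad\mathcal R_n(\check\lambda)=O_p(\inf\mathcal R_n).$$

### 3.2 Self-normalization with a selected parameter

A parameter that is good for prediction need not yield a pivot. Put $g_k=\langle\beta_0,\varphi_k\rangle_{L^2}$ and $\vartheta(\lambda)=\sum_kg_kb_k(1-\tau_k)$.

**Assumption 4.** We have $\sum_kg_k^2<\infty$ and $\mathcal B(\lambda)=O(\lambda^r)$ for some $r>1$. For some $\varsigma>0$ and all $\lambda\le1$, $\beta\in\mathcal H$,
$$\|\beta\|_{L^2}^2\le C\lambda^{-\varsigma}\{V(\beta,\beta)+\lambda J(\beta,\beta)\}.$$

The following theorem is proved in Section A.6.

**Theorem 3.2.** *Let Assumptions 1, 2 and 4 hold, with $Q\ge2$. Let $\lambda_n$ satisfy*
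$$n\lambda_n^{r+\gamma}=O(1),\qquad n\lambda_n^{3\gamma}\to\infty,\qquad n\lambda_n^{2\varsigma+2\gamma}\to\infty.$$
*Evaluate the statistics at any random $\lambda^*$ with $\log(\lambda^*/\lambda_n)=O_p(1)$. Then $\sqrt n\,\hat{\mathbb V}_n$ converges in distribution to a positive random variable, and*
$$\{\hat{\mathbb T}_n-d_0+2\vartheta(\lambda^*)\}/\hat{\mathbb V}_n\overset d\longrightarrow\mathbb W .$$

**Remark 3.1.** Suppose that $C_X$ has eigenvalues $k^{-2a}$, and that its eigenfunctions $e_k$ diagonalize $J$ with $J(e_k,e_k)\sim(\pi k)^{2m}$. Then $D=m+a$ and $\varsigma=a/D$. Let $\langle\beta_0,e_k\rangle_{L^2}^2\asymp k^{-2p-1}$ with $p>\max(m,a+\frac12)$, and exclude $p\in\{D,2D-a\}$ to avoid logarithms. Summation gives
$$\mathcal B(\lambda)\asymp\lambda^r,\quad r=\min\{(p+a)/D,2\},\qquad0<\vartheta(\lambda)\asymp\lambda^{\min(p/D,1)}.$$
Theorem 3.2 applies with $\lambda_n=n^{-1/(r+\gamma)}$ to $\check\lambda$, and to $\hat\lambda$ in phase (i). There are two cases.

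- If $p<2m+a-\frac12$, then $(\hat{\mathbb T}_n-d_0)/\hat{\mathbb V}_n\overset d\to\mathbb W$.
- If $p>2m+a-\frac12$, this ratio tends to $-\infty$. The coverage of the confidence intervals of DT then tends to zero, even for independent data.

The smoothness Assumption 3.3 of DT means $p>2m+a$, which falls in the second case. This does not contradict their Theorem 2.4, which presupposes a positive limiting variance under a normalization of order $o(\sqrt n)$.

By Theorem 3.2, the choice $\min\{\check\lambda,(\sqrt n\log n)^{-1}\}$ restores the pivot for all the values of $p$ considered here and for all $f$ and $h$.

## References

Altman, N. S. (1990). Kernel smoothing of data with correlated errors. *J. Amer. Statist. Assoc.*, **85**, 749–759.

Arlot, S. and Bach, F. (2009). Data-driven calibration of linear estimators with minimal penalties. *Adv. Neural Inf. Process. Syst.*, **22**.

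Atanasov, A., Zavatone-Veth, J. A. and Pehlevan, C. (2024). Risk and cross validation in ridge regression with correlated samples. arXiv:2408.04607.

Birgé, L. and Massart, P. (2007). Minimal penalties for Gaussian model selection. *Probab. Theory Related Fields*, **138**, 33–73.

Craven, P. and Wahba, G. (1979). Smoothing noisy data with spline functions. *Numer. Math.*, **31**, 377–403.

Dette, H., Kokot, K. and Volgushev, S. (2020). Testing relevant hypotheses in functional time series via self-normalization. *J. R. Stat. Soc. B*, **82**, 629–660.

Dette, H. and Tang, J. (2022). An RKHS approach for pivotal inference in functional linear regression. arXiv:2202.08051.

Härdle, W. and Vieu, P. (1992). Kernel regression smoothing of time series. *J. Time Ser. Anal.*, **13**, 209–232.

Hart, J. D. (1991). Kernel regression estimation with time series errors. *J. R. Stat. Soc. B*, **53**, 173–187.

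Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Ann. Statist.*, **18**, 191–219.

Kutta, T., Dierickx, G. and Dette, H. (2021). Statistical inference for the slope parameter in functional linear regression. arXiv:2108.07098.

Li, K.-C. (1986). Asymptotic optimality of $C_L$ and generalized cross-validation in ridge regression with application to spline smoothing. *Ann. Statist.*, **14**, 1101–1112.

Luo, K., Li, Y. and Sur, P. (2024). ROTI-GCV: Generalized cross-validation for right-rotationally invariant data. arXiv:2406.11666.

Shang, Z. and Cheng, G. (2015). Nonparametric inference in generalized functional linear models. *Ann. Statist.*, **43**, 1742–1773.

Silverstein, J. W. and Bai, Z. D. (1995). On the empirical distribution of eigenvalues of a class of large dimensional random matrices. *J. Multivariate Anal.*, **54**, 175–192.

Yuan, M. and Cai, T. T. (2010). A reproducing kernel Hilbert space approach to functional linear regression. *Ann. Statist.*, **38**, 3412–3444.

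## A Theoretical details of main results

We work with sample size $n$; statements for subsamples follow on replacing $n$ by $n_q$. The constants $c,C>0$ may change from line to line. On a range $1\le K\le Mn$ they may depend on $M$.

Let $\Xi$ have columns $\xi_k=(\xi_{1k},\dots,\xi_{nk})^\top$, and put $\mu=Y-\varepsilon$ and $P=I-H$. Let $\Sigma(g)$ be the $n\times n$ Toeplitz matrix with symbol $g$, and set $R_k=\Sigma(f_k)$, $R=\Sigma(f)$ and $\Gamma=\sigma^2\Sigma(h)$. By the definition of the estimator,
$$z^\top Pz=\min_a\Big\{\|z-\Xi a\|^2+n\lambda\sum_k\rho_ka_k^2\Big\},\qquad P=n\lambda(N+n\lambda I)^{-1}\Pi .\tag{A.1}$$
Here $\Pi$ projects onto the orthogonal complement of $\xi_1,\dots,\xi_m$, and $N=\Pi\sum_{k>m}\rho_k^{-1}\xi_k\xi_k^\top\Pi$. Thus the matrices $H$ commute and increase with $K$.

A prime on a function of $\lambda$ denotes differentiation in $s=\log(1/\lambda)$. Then $H'=HP$ and $w'=\eta w(1-w)$. A *block* is an interval of length one in $s$. On a block, every continuously differentiable Hilbert-valued function satisfies
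$$\sup\|Z\|^2\le\int\big(\|Z\|^2+2\|Z\|\|Z'\|\big)\,ds.\tag{A.2}$$
The range $1\le K\le Mn$ consists of $O(\log n)$ blocks, along which $K$ grows geometrically.

### A.1 Proof of Theorem 2.1

*The range $1\le K\le Mn$.* Since $J(\beta_0,\beta_0)>0$, we have $\mathcal B(\lambda)\ge cK^{-4D}$, and hence $n\mathcal R_n\ge c\max(K,n^{1/(4D+1)})$. Summing Lemma B.2 over blocks bounds the fluctuations there by $O_p(1)K^{3/4}$, uniformly in $K$.

Write $\doteq$ for equality up to a term that is uniformly $o_p(n\mathcal R_n)$. Lemmas B.1, B.2 and B.4 give
$$\begin{aligned}\operatorname{tr}H&\doteq nu,&\operatorname{tr}HP&\doteq n\eta v,\\ \varepsilon^\top H\varepsilon&\doteq n\sigma^2[hw],&\varepsilon^\top HP\varepsilon&\doteq n\sigma^2\eta[hw(1-w)],\\ \|P\mu\|^2&\doteq n\mathcal B(\lambda),&\mu^\top P^j\varepsilon&\doteq0\quad(j=1,2).\end{aligned}\tag{A.3}$$
Let $\mathrm{GCV}_Q$ be the full-sample score. With $S=\varepsilon^\top(H+HP)\varepsilon$ and $U=\|P\mu\|^2+2\mu^\top P^2\varepsilon$,
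$$n(\mathrm{GCV}_Q-\hat\sigma_Q^2)=\frac{\hat\sigma_Q^2\{2\operatorname{tr}H-(\operatorname{tr}H)^2/n\}-S+U}{(1-\operatorname{tr}H/n)^2}.\tag{A.4}$$
By the definition of $G$,
$$2u-u^2-[hw]-\eta[hw(1-w)]=(1-u)^2\{G(t)-1\}.$$
Also $1-u\ge c$. Finally, $u\mathcal B=o(\mathcal R_n)$, because $u\to0$ for $K\le\sqrt n$ and $\mathcal B\to0$ for $K\ge\sqrt n$. Substitution yields
$$\mathrm{GCV}_Q-\hat\sigma_Q^2=\mathcal B(\lambda)+\sigma^2\{G(t)-1\}+o_p(\mathcal R_n).\tag{A.5}$$

*The range $K\ge Mn$.* Fix a large integer $L$. Bernstein's inequality and a $1/4$-net of the unit sphere show that
$$\Big\|\sum_{m<k\le Ln}(\xi_k\xi_k^\top-R_k)\Big\|\le C\sqrt L\,n$$
with probability tending to one. Since $R_k\succeq cI$, this implies $N\succeq cn^{1-2D}\Pi$, with $c$ independent of $M$.

By (A.1), the nonzero eigenvalues of $P/(n\lambda)$ then vary by a factor $1+O(M^{-2D})$ over $K\ge Mn$. So does $\mathrm{GCV}_Q=n\|PY\|^2/(\operatorname{tr}P)^2$. As $G$ has a finite limit, letting $M\to\infty$ extends (A.5) to all $K\ge1$. Summation over $q$ proves the expansion.

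*The range $K\le1$.* Let $\lambda_1$ correspond to $K=1$. Each score is at least the corresponding mean squared residual at $\lambda_1$, which is $\sigma^2+\mathcal B(\lambda_1)+o_p(1)$. At $K=\sqrt n$ each score is $\sigma^2+o_p(1)$. Hence $\mathrm P(\hat K>1)\to1$. ∎

### A.2 Proof of Theorem 2.2

Since $n\mathcal L_n=\|H\varepsilon-P\mu\|^2$, (A.3) gives
$$\mathcal L_n(\lambda)=\mathcal B(\lambda)+(1-\gamma)\kappa\sigma^2t+o_p(\mathcal R_n)\qquad(1\le K\le2\sqrt n).\tag{A.6}$$
The difference $\|H\varepsilon\|-\|P\mu\|$ increases with $K$, and its square is at most $n\mathcal L_n$. Evaluating it at $K=1$ and $K=\sqrt n/2$ shows that, with probability tending to one,
$$\mathcal L_n(\lambda)\ge cn^{-1/2}\qquad\text{for all }K\notin[1,\sqrt n/2].\tag{A.7}$$
By dominated convergence,
$$\mathcal B(\lambda)\le\tilde{\mathcal B}(\lambda):=\lambda\sum_k\rho_kb_k^2(1-\tau_k)=o(\lambda).$$
Consequently $\inf\mathcal R_n=o(n^{-2D/(2D+1)})$.

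(i) Here $\Psi(t)\asymp\min(t,1)$, so Theorem 2.1 gives the claim on $\mathcal R_n$. The claim on $\mathcal L_n$ follows from (A.6) and (A.7).

In particular $\hat\lambda=o_p(1)$, and $\mathrm P(\hat K\le K_n)\to1$ for some deterministic $K_n=o(n^{1/(2D+1)})$. Lemma B.3 gives
$$(V+\hat\lambda J)(\hat\beta_{\hat\lambda}-\beta_0,\hat\beta_{\hat\lambda}-\beta_0)=O_p\{K_n/n+\tilde{\mathcal B}(\hat\lambda)\}=o_p(\hat\lambda).$$
The form $V+J$ is equivalent to the squared Sobolev norm, because $V$ is bounded and is positive definite on the polynomials of degree below $m$. Hence $\hat{\mathbb T}_n\to d_0$ in probability.

(ii) By Theorem 2.1, the minimum of $\mathrm{GCV}-\sum_q\hat\sigma_q^2$ is below a negative constant with probability tending to one. On $1\le K\le\delta n$ the same expression is at least $-C\delta-o_p(1)$. Thus $\mathrm P(\hat K\ge\delta n)\to1$ for small $\delta$.

By monotonicity and (A.3), $\varepsilon^\top H\varepsilon\ge cn$ at $\hat\lambda$ with probability tending to one. Since $\|H\varepsilon\|\ge\varepsilon^\top H\varepsilon/\|\varepsilon\|$ and $\|P\mu\|^2\le Cn\hat\lambda$, the claim on the loss follows.

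Finally, $\|\sum_i\varepsilon_iX_i\|_{L^2}=O_p(\sqrt n)$. The Cauchy–Schwarz inequality and Lemma B.4(a) give
$$O_p(\sqrt n)\,\hat{\mathbb T}_n^{1/2}\ge\varepsilon^\top HY=\varepsilon^\top H\varepsilon+\varepsilon^\top\mu-\varepsilon^\top P\mu=\varepsilon^\top H\varepsilon+O_p(\sqrt n+n\hat K^{-D}).\tag{A.8}$$
This proves $n/\hat{\mathbb T}_n=O_p(1)$. ∎

### A.3 Proof of Theorem 2.3

By Theorem 2.1 we may restrict attention to $1\le K\le n$. Write $K=zn^{2/3}$ and
$$\mathbb M_n(z)=n^{2/3}\sigma^{-2}\Big\{\mathrm{GCV}(\lambda)-\sum_q\hat\sigma_q^2\Big\}.$$

**Step 1: a finer expansion.** Under Assumption 3, the errors in Lemma B.1 are $O(K^{1/4}+Kn^{-3/8})$. The variance of $\operatorname{tr}H$ is $O(1)$, and that of its derivative is $O(K)$. Hence (A.2) gives $\sup|\operatorname{tr}H-\mathrm E\operatorname{tr}H|=O_p(n^{1/4})$. Also $(\hat\sigma_q^2-\sigma^2)K=O_p(K/\sqrt n)$.

All these terms are uniformly $o_p\{n^{1/3}(1+z^2)\}$, and $G(t)-1=O(t^2)$. Therefore (A.4) yields
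$$\mathbb M_n(z)=n^{2/3}\Psi(zn^{-1/3})+\sigma^{-2}n^{-1/3}\sum_q\omega_q(U_q-\mathring S_q)+o_p(1+z^2).\tag{A.9}$$
Here $\mathring S_q=S_q-\mathrm ES_q$. The weights $\omega_q=(n/n_q)(1-\operatorname{tr}H_q/n_q)^{-2}$ are uniformly $O_p(1)$, and they converge to $1/\nu_q$ uniformly for bounded $z$.

By Lemma B.4, $U_q\ge-O_p(\log n)$ throughout, and $U_q=o_p(1)$ on $z\ge\delta$ for each $\delta>0$.

**Step 2: the random term.** Let $z$ range over a compact subset of $(0,\infty)$, and put $H^0=n^{-1}\sum_k\tau_k\xi_k\xi_k^\top$. Both $\mathrm E\operatorname{tr}H^2$ and $\sum_k\tau_k^2$ equal $(1-\gamma)K+o(K)$. Direct calculation gives $\mathrm E\operatorname{tr}(H^0)^2=\sum_k\tau_k^2+O(K^2/n)$.

In the notation of (B.1), $\xi_k^\top P\xi_k=\ell_ky_k/(\ell_k+y_k)$ and $\mathrm Ey_k\le n$. Jensen's inequality gives $\mathrm E\xi_k^\top H\xi_k\ge n\tau_k$, so that $\mathrm E\operatorname{tr}HH^0\ge\sum_k\tau_k^2$. It follows that
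$$\mathrm E\|H-H^0\|_F^2=o(K).$$

Put $\zeta_k=\xi_k^\top\varepsilon/\sqrt n$ and
$$Z=\varepsilon^\top H\varepsilon-\mathrm E\varepsilon^\top H\varepsilon-\sum_k\tau_k\{\zeta_k^2-\mathrm E(\zeta_k^2\mid\varepsilon)\}.$$
Then $Z$ is the sum of $\varepsilon^\top(H-H^0)\varepsilon-\operatorname{tr}\Gamma(H-H^0)$ and the centred versions of
$$\operatorname{tr}\Gamma H,\qquad-\operatorname{tr}\Gamma H^0,\qquad n^{-1}\varepsilon^\top R\varepsilon\sum_k\tau_k.$$
The four second moments are $o(K)$, $O(K/n)$, $O(K/n)$ and $O(K^2/n)$. Hence $\mathrm EZ^2=o(K)$.

Lemma B.2 and $|\tau_k''|\le\tau_k$ give $\mathrm E(Z'')^2=O(K)$. Taylor's formula in $L^2(\mathrm P)$ then gives $\mathrm E(Z')^2=o(K)$. Adding $Z$ and $Z'$ for each subsample, we obtain
$$\mathring S_q=\sum_k(2\tau_k-\tau_k^2)\{\zeta_{kq}^2-\mathrm E(\zeta_{kq}^2\mid\varepsilon)\}+o_p(n^{1/3}).$$

Given the errors, the vectors $(\zeta_{kq})_{q\le Q}$ are i.i.d. centred Gaussian. Their covariances are quadratic forms in $\varepsilon$ with variance $O(1/n)$, and they converge in probability to
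$$\kappa\sigma^2\min(\nu_q,\nu_{q'})/(\nu_q\nu_{q'})^{1/2}.\tag{A.10}$$
The conditional variance of $\sum_q\zeta_{kq}^2/\nu_q$ therefore tends to $\sigma^4A_2^2$. Moreover $\tau_k=\chi\{(k+O(1))/K\}$.

Lyapunov's theorem now gives finite-dimensional convergence. The bound $\mathrm E(\mathring S_q')^2\le CK$ gives tightness. Thus, on compact subsets of $(0,\infty)$, $\mathbb M_n$ converges weakly to
$$\mathbb M(z)=A_1z^2-A_2\mathbb X(z).$$

**Step 3: localization.** Summing Lemma B.2 over blocks gives
$$\mathrm E\sup_{z\le\delta}(n^{-1/3}\mathring S_q)^2\le C\delta,\qquad\mathrm E\sup_{z\ge1/\delta}(n^{-1/3}z^{-2}\mathring S_q)^2\le C\delta^3.\tag{A.11}$$
By (A.2) the same bounds hold for $\mathbb X$. Hence, almost surely, $\mathbb M(z)\to0$ as $z\to0$ and $\mathbb M(z)\to\infty$ as $z\to\infty$.

The stationary Gaussian process $e^{-y/2}\mathbb X(e^y)$ has covariances tending to zero, so it is ergodic. Thus $\mathbb X(z)>\sqrt z$ for arbitrarily small $z$, and $\min\mathbb M<0$ almost surely. The minimizer is unique, because a continuous Gaussian process on a $\sigma$-compact metric space with nondegenerate increments almost surely has at most one minimizer (Kim and Pollard, 1990, Lemma 2.6).

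By assumption, the first term of (A.9) is at least $cz^2$. By (A.11),
$$\inf_{z\le\delta}\mathbb M_n(z)\ge-O_p(\sqrt\delta)-o_p(1).$$
Likewise, $\mathbb M_n>0$ on $z\ge1/\delta$ with limiting probability arbitrarily close to one when $\delta$ is small. Hence $\hat K/n^{2/3}$ is tight in $(0,\infty)$, and it converges in distribution to $\arg\min\mathbb M$. The scaling $\mathbb X(c\,\cdot)\overset d=\sqrt c\,\mathbb X$ gives the stated form of the limit.

Finally, $\varepsilon^\top H\varepsilon=\kappa\sigma^2\hat K\{1+o_p(1)\}$ at $\hat\lambda$ by (A.3). Now (A.8) yields $n^{1/3}/\hat{\mathbb T}_n=O_p(1)$. ∎

### A.4 Proof of Theorem 2.4

Put $L=2D-1$, $z=1-u$ and $y=v/u$. Then $\eta=1/(1+Ly)$, and $y\le z$ by Jensen's inequality.

The function $(1-w)(1-\eta w)$ decreases in $w$. If $f$ and $h$ are oppositely ordered, Chebyshev's association inequality gives
$$G(t)\ge\frac1{z^2}\Big(z-\frac{uy}{1+Ly}\Big)\ge1+\frac{Lu}{1+Lz}.$$
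This proves the last assertion and covers $\psi\theta\le0$.

Now let $\varrho=\psi\theta>0$. After shifting the frequency by $\pi$ if necessary, we may take $\psi,\theta>0$. Write
$$p_\alpha(\omega)=\frac{1-\alpha^2}{|1-\alpha e^{i\omega}|^2}=\sum_j\alpha^{|j|}e^{ij\omega},$$
so that $f=p_\psi$ and $h=p_\theta$. Then $\kappa=(1+\varrho)/(1-\varrho)$, and $\kappa-\kappa_*$ has the sign of $\varrho-\varrho_*$. By (2.2), only the case $\varrho\le\varrho_*$ remains.

Define $\alpha\in(0,\psi)$ by $x(1-\psi^2)=(\psi-\alpha)(1-\psi\alpha)/\alpha$. Substitution gives
$$w=up_\alpha,\qquad z=\frac\alpha\psi\Big\{1+\frac{(\psi-\alpha)^2}{1-\alpha^2}\Big\}\ge\frac\alpha\psi.$$
Therefore
$$\delta:=\frac{2\alpha\theta}{1-\alpha\theta}\le\frac{2\varrho z}{1-\varrho z}.$$
The Fourier coefficients of $p_\alpha^2$ are $\alpha^{|j|}(|j|+[p_\alpha^2])$. Hence
$$[hw]=(1+\delta)u,\qquad[hw(1-w)]=(1+\delta)v-\frac{u^2\delta}{1-\alpha\theta}\le(1+\delta)v-u^2\delta.$$
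It follows that
$$\frac{z^2\{G(t)-1\}}u\ge z-\delta-\frac{(1+\delta)y-u\delta}{1+Ly}.$$
The last fraction increases in $y$. Replacing $y$ by $z$ bounds the right side below by $\{Lz^2-(L+2)\delta z\}/(1+Lz)$. Thus
$$G(t)-1\ge\frac u{1+Lz}\Big\{L-\frac{2(L+2)\varrho}{1-\varrho z}\Big\}.$$
At $z=1$ the expression in braces vanishes exactly when $\varrho=L/(3L+4)=\varrho_*$. For $\varrho<\varrho_*$ it is bounded below by a positive constant. For $\varrho=\varrho_*$ it is at least $2(L+2)\varrho^2u$. Since $u\asymp\min(t,1)$, summation over $q$ completes the proof. ∎

### A.5 Proof of Theorem 3.1

For $K\asymp\sqrt n$ we have $n\mathcal R_n\asymp\sqrt n$. By (A.3) and monotonicity, $\tilde\lambda$ corresponds to $K=\sqrt n\{1+o_p(1)\}$. At that point,
$$\operatorname{tr}HP=\gamma K\{1+o_p(1)\},\qquad\varepsilon^\top HP\varepsilon=\gamma\kappa\sigma^2K\{1+o_p(1)\},$$
and $\mu^\top HP\mu\le\mu^\top P\mu=o_p(1)$. Hence $\hat s^2\to\kappa\sigma^2$ in probability.

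By (A.3) and (A.6), uniformly in $1\le K\le2\sqrt n$,
$$n^{-1}\big\{\|PY\|^2+2\hat s^2\operatorname{tr}H-\|\varepsilon\|^2\big\}=\mathcal B(\lambda)+(1-\gamma)\kappa\sigma^2t+o_p(\mathcal R_n)=\mathcal L_n(\lambda)\{1+o_p(1)\}.$$
The range $K\le1$ is excluded as in Section A.1. By (A.7), the loss is minimized within $1\le K\le\sqrt n/2$ with probability tending to one. Both remaining claims follow. ∎

### A.6 Proof of Theorem 3.2

It suffices to expand uniformly over $\lambda_n/M\le\lambda\le M\lambda_n$ for fixed $M$. The identity $y^2/(1+y)=\int_0^1y^2(1+zy)^{-2}dz$ gives
$$\tilde{\mathcal B}(\lambda)=\int_0^1\mathcal B(z\lambda)z^{-2}dz=O(\lambda^r)=O(K/n).$$
Lemma B.3 and Assumption 4 then yield
$$\|\hat\beta_{\lambda,q}-\beta_0\|_{L^2}^2=O_p(\lambda^{-\varsigma}K/n),$$
$$\langle\beta_0,\hat\beta_{\lambda,q}-\beta_0\rangle_{L^2}=\frac1{n_q}\sum_{i\le n_q}\varepsilon_i\sum_k\tau_kg_k\xi_{ik}-\vartheta(\lambda)+O_p(K^{3/2}/n).$$
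Both $O_p$ terms are $o_p(n^{-1/2})$. Since $\sum_kg_k^2(1-\tau_k)^2\to0$ and $|\tau_k'|\le1-\tau_k$, (A.2) allows us to replace $\tau_k$ by $1$ in the double sum. Therefore
$$\sqrt n\big\{\|\hat\beta_{\lambda,q}\|_{L^2}^2-d_0+2\vartheta(\lambda)\big\}=\frac{2\sqrt n}{n_q}\sum_{i\le n_q}\varepsilon_i\sum_kg_k\xi_{ik}+o_p(1).$$
The leading term does not depend on $\lambda$ and is Gaussian given the errors. As in (A.10), it converges jointly in $q$ to $2\sigma_g\mathbb B(\nu_q)/\nu_q$, where $\sigma_g^2=\sigma^2\sum_kg_k^2[f_kh]>0$. The term $\vartheta(\lambda)$ cancels in $\hat{\mathbb V}_n$, and the continuous mapping theorem finishes the proof. ∎

## B Auxiliary lemmas

Assumptions 1 and 2 are in force, $n$ is large, and $1\le K\le Mn$. The first lemma uses the leave-one-column-out method of random matrix theory (Silverstein and Bai, 1995). We need errors that are small relative to $K$, also when $K=o(n)$.

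**Lemma B.1.** *For a deterministic matrix $B$, $\operatorname{var}(\operatorname{tr}BH)\le C\|B\|^2K/n$. For $g\in\{1,h\}$,*
$$\mathrm E\operatorname{tr}\Sigma(g)H=n[gw]+O(\mathfrak e),\qquad\mathrm E\operatorname{tr}\Sigma(g)HP=n\eta[gw(1-w)]+O(\mathfrak e^{3/4}K^{1/4}).$$
*Here $\mathfrak e=K\delta(K)$ for a bounded function $\delta$ decreasing to zero. Under Assumption 3 one may take $\mathfrak e=1+K/\sqrt n$.*

*Proof.* Define $P_k$ by (A.1) with the $k$th column omitted. Put $\ell_k=n\lambda\rho_k$, $y_k=\xi_k^\top P_k\xi_k$ and $\bar y_k=\operatorname{tr}R_kP_k$. Minimizing first over the other coefficients gives
$$P=P_k-\frac{P_k\xi_k\xi_k^\top P_k}{\ell_k+y_k},\qquad H=\sum_k\frac{\xi_k\xi_k^\top P_k}{\ell_k+y_k}.\tag{B.1}$$

*Denominators.* Removing the penalty on the first $\lfloor n/2\rfloor$ coefficients shows that
$$P_k\succeq(I+\Pi_kN_k\Pi_k)^{-1}\Pi_k,\qquad N_k=\sum_{l>n/2,\ l\ne k}\xi_l\xi_l^\top/\ell_l,$$
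where $\Pi_k$ is a projection of rank at least $n/2$. Hence at least $n/4$ eigenvalues of $P_k$ are at least $1/\Lambda$, where $\Lambda=1+4\operatorname{tr}N_k/n$. All moments of $\Lambda$ are bounded, since $\sum_{l>n/2}\ell_l^{-1}\le Ct^{2D}$.

Consequently $\bar y_k\ge cn/\Lambda$. Given the other columns, $y_k$ dominates $c/\Lambda$ times a chi-squared variable with $\lfloor n/4\rfloor$ degrees of freedom. The $L^8(\mathrm P)$-norms of $(\ell_k+y_k)^{-1}$ and $(\ell_k+\bar y_k)^{-1}$ are therefore at most $C\tau_k/n$.

Let $A$ depend only on the other columns, with $\|A\|\le1$. The centred Gaussian form $\xi_k^\top A\xi_k-\operatorname{tr}AR_k$ has $L^8(\mathrm P)$-norm $O(\sqrt n)$. Hölder's inequality gives
$$\Big\|\frac{\xi_k^\top A\xi_k}{\ell_k+y_k}-\frac{\operatorname{tr}AR_k}{\ell_k+\bar y_k}\Big\|_{L^2(\mathrm P)}\le\frac{C\tau_k}{\sqrt n}.\tag{B.2}$$

*Variance.* Let $\|B\|\le1$. The Efron–Stein inequality, (B.1), and (B.2) with $A=P_kBP_k$ give $\operatorname{var}(\operatorname{tr}BH)\le C\sum_k\tau_k^2/n\le CK/n$.

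*Mean.* Put $\bar P=\mathrm EP$, $y=n^{-1}\operatorname{tr}R\bar P\in[c,1]$ and $x_n=\sum_k(\ell_k+ny)^{-1}\asymp t$. Apply (B.2) with $A=P_kB$ to the second formula in (B.1). Then replace $R_k$ by $R$ and $P_k$ by $\bar P$, using the variance bound and the fact that $P-P_k$ has trace norm at most one. This yields
$$\mathrm E\operatorname{tr}BH=x_n\operatorname{tr}BR\bar P+O\Big(K/\sqrt n+\sum_k\tau_k\|f_k-f\|_\infty\Big).$$
The error is of the form $O(\mathfrak e)$. Substituting $\bar P=I-\mathrm EH$ and replacing $B$ by $B(I+x_nR)^{-1}$, we obtain
$$\mathrm E\operatorname{tr}BH=x_n\operatorname{tr}B(I+x_nR)^{-1}R+O(\mathfrak e).$$

Toeplitz matrices are compressions of multiplication operators, so
$$\|\Sigma(g)\Sigma(\tilde g)-\Sigma(g\tilde g)\|_F^2\le\|\tilde g\|_\infty^2\sum_j\min(|j|,n)|\hat g_j|^2.$$
For $g\in\{1,f,h\}$ the sum is $o(n)$, and it is $O(1)$ under Assumption 3. Take $\tilde g=f/(1+x_nf)$. The bound first allows us to replace $(I+x_nR)^{-1}R$ by $\Sigma(\tilde g)$, and then to evaluate the trace. The result is
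$$\mathrm E\operatorname{tr}\Sigma(g)H=n\Big[\frac{gx_nf}{1+x_nf}\Big]+O(\mathfrak e).$$

The case $g=f$ gives $y=[f/(1+x_nf)]+O(\mathfrak e/n)$. On the other hand,
$$nx_ny=\sum_k(1+\lambda\rho_k/y)^{-1}=Ky^\gamma+O(\mathfrak e).$$
Thus $x_n$ solves (2.1) up to $O(\mathfrak e/n)$. The derivative of the right side of (2.1) is bounded away from zero on compact sets. Hence $x_n=x(t)+O(\mathfrak e/n)$, which proves the first expansion.

*Derivative.* Let $Z(s)$ be the remainder in the first expansion. Every derivative of $H$ is a polynomial in $H$ without constant term, and $[gw]$ is a smooth function of $t$ vanishing at zero. Hence $Z^{(4)}=O(K)$. On a block, the Landau–Kolmogorov inequality states that
$$\|Z'\|_\infty\le C\big(\|Z\|_\infty+\|Z\|_\infty^{3/4}\|Z^{(4)}\|_\infty^{1/4}\big).$$
Applying it on $[s,s+1]$, with $M$ enlarged, gives the second expansion. ∎

**Lemma B.2.** *Let $\pi$ be a polynomial with $\pi(0)=0$, and let $Z$ be $\varepsilon^\top\pi(H)\varepsilon$ or $\operatorname{tr}\pi(H)$. On each block, $\mathrm E\sup(Z-\mathrm EZ)^2\le CK$.*

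*Proof.* The conditional variance of $Z$ given the predictors is at most $C\operatorname{tr}H$, which has mean $O(K)$. The conditional mean has the form $\operatorname{tr}B\pi(H)$ with $\|B\|\le C$. By (B.1), deleting column $k$ changes it by at most $Cy_k/(\ell_k+y_k)$, which has $L^2(\mathrm P)$-norm $O(\tau_k)$. The Efron–Stein inequality gives $\operatorname{var}Z\le CK$. The derivative $Z'$ has the same form as $Z$, so (A.2) applies. ∎

For the remaining lemmas, put
$$\mathsf T=\operatorname{diag}(\tau_k),\quad\rho=\operatorname{diag}(\rho_k),\quad\mathsf V=n^{-1}\Xi^\top\Xi,\quad F=\mathsf T^{1/2}(\mathsf V-I)\mathsf T^{1/2}.$$
The vector $\Xi a$ is Gaussian with covariance $\sum_ka_k^2R_k$. This and polarization give
$$\mathrm E\{a^\top(\mathsf V-I)\tilde a\}^2\le C\|a\|^2\|\tilde a\|^2/n,\qquad\mathrm E(n^{-1}a^\top\Xi^\top\varepsilon)^2\le C\|a\|^2/n.\tag{B.3}$$

**Lemma B.3.** *Let $1\le K_n=o(\sqrt n)$, and let $\hat b$ be the coefficient sequence of $\hat\beta_\lambda$. Uniformly in $K\le K_n$, we have $\|F\|=O_p(K_n/\sqrt n)$ and*
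$$\mathsf T^{-1/2}(\hat b-b)=(I+F)^{-1}\mathsf a,\qquad\mathsf a=\mathsf T^{1/2}(n^{-1}\Xi^\top\varepsilon-\lambda\rho b),$$
*where $\|\mathsf a\|^2\le O_p(K_n/n)+2\tilde{\mathcal B}(\lambda)$.*

*Proof.* The identity restates the normal equation $(\mathsf V+\lambda\rho)(\hat b-b)=n^{-1}\Xi^\top\varepsilon-\lambda\rho b$. Both $\|F\|_F$ and $\|\mathsf T^{1/2}\Xi^\top\varepsilon\|$ increase with $K$, so it suffices to apply (B.3) at $K_n$. ∎

**Lemma B.4.** *Uniformly in $1\le K\le Mn$:*

*(a) $\|P\mu\|^2\le\mu^\top P\mu\le n\lambda J(\beta_0,\beta_0)$, and this holds for every $\lambda$;*

*(b) $|\mu^\top P^j\varepsilon|\le O_p(\sqrt{\log n})\,\|P\mu\|$ for $j=1,2$;*

*(c) $n^{-1}\|P\mu\|^2=\mathcal B(\lambda)+o_p(\mathcal R_n)$.*

*Proof.* (a) Take $z=\mu$ and $a=b$ in (A.1).

(b) Given the predictors, $\mu^\top P^j\varepsilon$ and its derivative have variance at most $C\|P\mu\|^2$. On a block, $\|P\mu\|$ varies by a bounded factor. Apply (A.2) and sum over the $O(\log n)$ blocks.

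(c) For $K\ge n^{1/3}$, both $n^{-1}\|P\mu\|^2$ and $\mathcal B(\lambda)$ are $O(\lambda)=o(K/n)$, because $D>1$.

For $K\le n^{1/3}$, put $\bar b=(I-\mathsf T)b$. Then $\|\bar b\|^2=\mathcal B(\lambda)$ and $\lambda\rho\mathsf Tb=\bar b$, so
$$P\mu=\Xi\bar b-\Xi(\mathsf V+\lambda\rho)^{-1}(\mathsf V-I)\bar b.$$
By Lemma B.3, $\|F\|\le1/2$ throughout this range with probability tending to one. On that event the last term has norm at most $2\sqrt n\,\|\mathsf T^{1/2}(\mathsf V-I)\bar b\|$. By (B.3),
$$\mathrm E\|\mathsf T^{1/2}(\mathsf V-I)\bar b\|^2\le CK\mathcal B/n,\qquad\mathrm E\big(n^{-1}\|\Xi\bar b\|^2-\mathcal B\big)^2\le C\mathcal B^2/n.$$
The same bounds hold for the derivatives, since $|\bar b_k'|\le|\bar b_k|$ and $|\tau_k'|\le\tau_k$. By (A.2), the relative error is uniformly $O_p(n^{-1/3}\sqrt{\log n})=o_p(1)$. ∎
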